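# A Short Convergence Proof for the Modified Bregman Golden Ratio Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kumar and Vetrivel on the convergence of the modified Bregman Golden Ratio Algorithm, for the full range of its parameters. One inequality is evaluated at two points, and the remaining term telescopes by Jensen's inequality. The same estimate gives the R-linear rate. An example shows that the differentiability hypothesis of the convergence theorem cannot simply be weakened to differentiability on the interior of the domain.

## 1. Introduction

Consider an operator $A:\mathcal H\to\mathcal H$ and a proper convex function $g$ on a finite-dimensional real Hilbert space $\mathcal H$. The associated mixed variational inequality asks for $u\in\mathcal H$ with
$$\langle A(u),w-u\rangle+g(w)-g(u)\ge 0\quad\forall w\in\mathcal H.\tag{1}$$
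Its solution set is $S=\{u:-A(u)\in\partial g(u)\}$.

Malitsky [6] introduced the Golden Ratio Algorithm for (1), and Tam and Uteda [11] extended it to Bregman distances (B-GRAAL). The fixed step size of B-GRAAL depends on the Lipschitz constant of $A$. Kumar and Vetrivel [5] removed this dependence by adapting a step size rule of Hoai [4]. Their main result [5, Theorem 3.4] is the convergence of the iterates, and [5, Theorem 3.5] adds a linear rate under strong monotonicity. The recent analyses [3, 10] treat the Euclidean distance and rely on expanding squared norms.

The proofs in [5, 11] track three different Bregman distances between the iterates and their averages. These are compared through repeated use of an identity for affine combinations of gradients, and a separate computation shows that the energy is nonnegative. The proof below simplifies this in three ways.

- No Bregman distance between an iterate and an average has to be estimated. We leave one inner product unexpanded, and Jensen's inequality bounds it by a telescoping difference.
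- Nonnegativity and descent of the energy come from a single inequality, evaluated at a solution and at the next iterate.
- The varying step size affects only one scalar coefficient. This also avoids the passage from (10) to (11) in [5], where a factor is enlarged in front of a term whose sign has not been established.

Several ingredients come from earlier work. The energy is that of [11], rewritten and slightly reweighted (Remark 2). Testing the proximal inequality at the next iterate goes back to [6]. Keeping an inner product in the energy is modelled on Malitsky and Tam [7]. Euclidean forms of the recursion (7) below appear in [1, 3, 10]. The closing cluster point argument is standard; compare [3, 10].

Section 2 recalls the facts we need about Bregman distances. Section 3 proves convergence and then the linear rate. Section 4 contains the example.

## 2. Preliminaries

Let $h:\mathcal H\to(-\infty,+\infty]$ be Legendre and $\alpha$-strongly convex, and put $D:=\operatorname{int}\operatorname{dom}h$. In particular, $h$ is lower semicontinuous and is differentiable on $D\ne\emptyset$, and $\|\nabla h(x)\|\to\infty$ as $x\in D$ tends to a boundary point of $D$. By [9, Theorems 25.5, 26.1 and 26.5], $\nabla h:D\to\mathcal H$ is a continuous bijection and $\partial h$ is empty outside $D$.

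For $u\in\operatorname{dom}h$ and $x,y\in D$, the Bregman distance satisfies
$$B_h(u,x):=h(u)-h(x)-\langle\nabla h(x),u-x\rangle\ge\tfrac\alpha2\|u-x\|^2,$$
and expanding the definition gives the three-point identity
$$\langle\nabla h(x)-\nabla h(y),y-u\rangle=B_h(u,x)-B_h(u,y)-B_h(y,x).\tag{2}$$
The next two facts are also classical (see [2]).

**Proposition 2.1.**

(i) For $u\in\operatorname{dom}h$, the quantity $B_h(u,x)$ is a convex function of $\nabla h(x)$.

(ii) For $u\in D$ and $M\ge0$, the set $K=\{x\in D:B_h(u,x)\le M\}$ is compact.

*Proof.* (i) With $p=\nabla h(x)$ and $h^*$ the convex conjugate, $B_h(u,x)=h(u)+h^*(p)-\langle p,u\rangle$.

(ii) Strong convexity makes $K$ bounded. Take a closed ball in $D$ with centre $u$ and radius $\varepsilon>0$. For $x\in K$ and $\|e\|=1$, the inequality $B_h(u+\varepsilon e,x)\ge0$ gives
$$\varepsilon\langle\nabla h(x),e\rangle\le M+h(u+\varepsilon e)-h(u).$$
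Hence $\nabla h$ is bounded on $K$, so the closure of $K$ lies in $D$. Since $B_h(u,\cdot)$ is continuous on $D$, the set $K$ is closed. ∎

## 3. The Modified Bregman Golden Ratio Algorithm

We use the following hypotheses.

- **A.1** $g$ is a proper, lower semicontinuous, convex function.
- **A.2** $h$ is Legendre and $\alpha$-strongly convex.
- **A.3** The set $C:=\operatorname{dom}g\cap D$ is nonempty, and $A$ is monotone and $L$-Lipschitz on $C$.
- **A.4** $S\cap D\neq\emptyset$.

**Remark 1.** In [5], a solution is required to exist in $\operatorname{dom}h$. There $h$ is also assumed to be continuously differentiable, with $B_h(w,w_n)\to0$ whenever $D\ni w_n\to w\in\operatorname{dom}h$. A Legendre function that is differentiable on its domain has $\operatorname{dom}h=D$. Those hypotheses therefore imply A.1–A.4, and Theorem 3.3 below contains [5, Theorem 3.4].

If differentiability is instead understood to hold only on $D$, Theorem 3.3 still applies unless every solution in $\operatorname{dom}h$ is a boundary point. In that remaining case the assertion of [5, Theorem 3.4] is false in general, as Section 4 shows.

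Let $\phi=(1+\sqrt5)/2$, so that $\phi^2=\phi+1$ and $\phi^{-2}=1-\phi^{-1}=2-\phi$.

**Algorithm 1 (Modified B-GRAAL [5]).** Take $w_0=\bar w_0\in D$, $w_1\in D$, $\lambda_0>0$, $0<\eta_1<\eta_0<\phi/2$, and a summable sequence $\gamma_k>0$. For $k=1,2,\dots$, perform two steps.

*Step 1.* If
$$\lambda_{k-1}\|A(w_k)-A(w_{k-1})\|>\eta_0\alpha\|w_k-w_{k-1}\|,\tag{3}$$
put $\lambda_k=\eta_1\alpha\|w_k-w_{k-1}\|/\|A(w_k)-A(w_{k-1})\|$. Otherwise put $\lambda_k=(1+\gamma_{k-1})\lambda_{k-1}$.

*Step 2.* Define $\bar w_k$ and $w_{k+1}$ by
$$\nabla h(\bar w_k)=\phi^{-2}\nabla h(w_k)+\phi^{-1}\nabla h(\bar w_{k-1}),\tag{4}$$
$$w_{k+1}=\operatorname*{argmin}_{w\in\mathcal H}\big\{\langle A(w_k),w\rangle+g(w)+\lambda_k^{-1}B_h(w,\bar w_k)\big\}.\tag{5}$$

The minimizer in (5) exists and is unique by strong convexity. Put
$$d_k:=\nabla h(\bar w_{k-1})-\nabla h(w_k).$$
Since $C\ne\emptyset$, the subdifferential sum rule [9, Theorem 23.8] applies to (5). It shows that, for $k\ge2$, we have $w_k\in C$ and
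$$d_k/\lambda_{k-1}-A(w_{k-1})\in\partial g(w_k).\tag{6}$$
In the same notation, (4) reads
$$d_k/\phi=\nabla h(\bar w_k)-\nabla h(w_k)=d_{k+1}+\nabla h(w_{k+1})-\nabla h(w_k).\tag{7}$$

We first prove the property of Hoai's rule [4] that we need.

**Lemma 3.1.** Under A.1–A.3, we have $\underline\lambda:=\inf_k\lambda_k>0$, and (3) holds for only finitely many $k$.

*Proof.* If (3) holds, then $0<\lambda_k<(\eta_1/\eta_0)\lambda_{k-1}$, and also $\lambda_k\ge\eta_1\alpha/L$ provided $k\ge3$. At all other indices the step size increases. Hence $\underline\lambda>0$. If (3) holds at $n$ of the indices $1,\dots,k$, then
$$\underline\lambda\le\lambda_k\le\lambda_0(\eta_1/\eta_0)^n\prod_{j\ge0}(1+\gamma_j).$$
The product is finite, so $n$ is bounded independently of $k$. ∎

The next lemma contains the main estimate. Given $u\in\operatorname{dom}g\cap\operatorname{dom}h$, write
$$b_k=B_h(u,w_k),\qquad\bar b_k=B_h(u,\bar w_k),\qquad\delta_k=B_h(w_k,w_{k-1}),$$
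$$f_k(x)=\langle A(w_k),x-u\rangle+g(x)-g(u).$$

**Lemma 3.2.** Assume A.1–A.3, and suppose that $f_k(w_k)\ge0$ for $k\ge2$. Then there are $c\in(0,\frac12]$, an index $N$ and numbers $\mu_k$ such that, for all $k\ge N$,
$$c\,(b_k+\bar b_k)\le\mu_k\le\phi^2\bar b_k+\delta_k,\tag{8}$$
$$\mu_{k+1}+c\,\big(\delta_{k+1}+f_k(w_k)\big)\le\mu_k.\tag{9}$$

*Proof.* Choose $N\ge2$ such that (3) fails for all $k\ge N$ and $\phi^2\sum_{k\ge N}\gamma_{k-1}\le\frac12$. For $k\ge N$, set
$$a_k=\langle d_k,w_k-u\rangle,\qquad r_k=a_k+\phi b_k+\eta_0\delta_k.$$
Let $x\in\operatorname{dom}g\cap\operatorname{dom}h$. By (6),
$$\lambda_{k-1}\big(f_{k-1}(w_k)-f_{k-1}(x)\big)\le\langle d_k,w_k-x\rangle.\tag{10}$$
Replacing $f_{k-1}$ by $f_k$ adds $\lambda_{k-1}\langle A(w_k)-A(w_{k-1}),w_k-x\rangle$ to the left side. Since (3) fails, this term is at most
$$\eta_0\alpha\|w_k-w_{k-1}\|\,\|w_k-x\|\le\eta_0\delta_k+\eta_0B_h(x,w_k).$$
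Therefore
$$\lambda_{k-1}f_k(w_k)\le r_k-\phi b_k+\eta_0B_h(x,w_k)+\lambda_{k-1}f_k(x)-\langle d_k,x-u\rangle.\tag{11}$$

*Take $x=u$.* The last two terms of (11) vanish, so $r_k\ge(\phi-\eta_0)b_k\ge0$.

*Take $x=w_{k+1}$.* Inequality (10) at index $k+1$, tested at $u$, gives $f_k(w_{k+1})\le a_{k+1}/\lambda_k$. By (7) and (2),
$$\langle d_k,w_{k+1}-u\rangle=\phi\,(a_{k+1}+b_{k+1}-b_k+\delta_{k+1}).$$
With $s_k:=(\phi-2\eta_0)\delta_{k+1}+\lambda_{k-1}f_k(w_k)\ge0$, inequality (11) thus gives
$$r_{k+1}+s_k\le r_k+\Big(1+\frac{\lambda_{k-1}}{\lambda_k}-\phi\Big)a_{k+1}=r_k+t_k\phi^{-2}a_{k+1},\tag{12}$$
where $t_k:=1-\phi^2\gamma_{k-1}/(1+\gamma_{k-1})\in[\frac12,1]$.

*The last term telescopes.* Use (2), and then Jensen's inequality for the average (4), which applies by Proposition 2.1(i). This gives
$$a_{k+1}\le\bar b_k-b_{k+1}\le\phi^2(\bar b_k-\bar b_{k+1}).\tag{13}$$
Insert (13) into (12). Since $r_{k+1},\bar b_k\ge0$ and $0<t_k\le1$, we obtain
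$$t_k(r_{k+1}+\bar b_{k+1})+s_k\le r_k+\bar b_k.$$

Let $\pi_k=\prod_{j=N}^{k-1}t_j$, so that $1\ge\pi_k\ge1-\sum_{j\ge N}(1-t_j)\ge\frac12$. Then $\mu_k:=\pi_k(r_k+\bar b_k)$ satisfies (9) and the lower bound in (8), with $c=\frac12\min\{1,\phi-2\eta_0,\underline\lambda\}$. Finally, (7) and (2) give $a_k\le\phi(\bar b_k-b_k)$. As $\eta_0<1$, this is enough for the upper bound in (8). ∎

**Remark 2.** By (7) and (2), $r_k+\bar b_k=\phi^2\bar b_k-\phi B_h(w_k,\bar w_k)+\eta_0\delta_k$. This is the energy of [5, 11], with $\eta_0$ in place of $\phi/2$.

**Theorem 3.3.** Under A.1–A.4, the sequences $(w_k)$ and $(\bar w_k)$ of Algorithm 1 converge to the same point of $S\cap D$.

*Proof.* For any $u\in S\cap D$ and $k\ge2$, monotonicity and (1) give
$$f_k(w_k)\ge\langle A(u),w_k-u\rangle+g(w_k)-g(u)\ge0,$$
so Lemma 3.2 applies. Fix such a $u$. By (8) and (9), $(b_k)$ is bounded and $\delta_k\to0$. Thus $w_k-w_{k-1}\to0$, and by Proposition 2.1(ii) the $w_k$ lie in a compact set $K\subset D$.

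Since $\nabla h$ is uniformly continuous on $K$, (7) gives $\|d_{k+1}\|\le\|d_k\|/\phi+o(1)$. Hence $d_k\to0$. By (7) and strong convexity, $\alpha\|\bar w_k-w_k\|\le\|d_k\|/\phi\to0$.

Take a subsequence $w_{k_j}\to z\in K$. Then $w_{k_j-1}\to z$, so by A.3 the sequence $A(w_{k_j-1})$ is Cauchy. Let $v$ be its limit. The graph of $\partial g$ is closed and $\underline\lambda>0$, so (6) yields $-v\in\partial g(z)$. In particular $z\in C$, whence $v=A(z)$ and $z\in S\cap D$.

Now apply Lemma 3.2 with $u=z$. Since $\bar w_{k_j}\to z\in D$, the upper bound in (8) gives $\mu_{k_j}\to0$. By (9), the whole sequence $(\mu_k)$ tends to $0$. The lower bound in (8) then gives $w_k\to z$ and $\bar w_k\to z$. ∎

### 3.1. Linear Convergence

The hypothesis used in [5] for the linear rate is that, for some $\sigma>0$,
$$\langle A(z)-A(w),z-w\rangle\ge\sigma B_h(z,w)\quad\forall(z,w)\in\operatorname{dom}h\times D.\tag{14}$$
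The proof in [5] rescales the step sizes. The following one keeps Algorithm 1 unchanged, and it allows the solution to lie on the boundary of $\operatorname{dom}h$.

**Theorem 3.4.** Assume A.1–A.3, (14) and $S\cap\operatorname{dom}h\ne\emptyset$. Then $S\cap\operatorname{dom}h$ is a single point, and $(w_k)$ and $(\bar w_k)$ converge to it R-linearly.

*Proof.* Let $u\in S\cap\operatorname{dom}h$. By (1) and (14), $f_k(w_k)\ge\sigma b_k$. After decreasing $c$, Lemma 3.2 gives (8) and $\mu_{k+1}+c(\delta_{k+1}+b_k)\le\mu_k$. Hence, for $k\ge N$,
$$\nu_k:=\mu_{k+1}+c\delta_{k+1}+c\phi\bar b_k\le\mu_k+c(\phi\bar b_k-b_k).$$
We bound the right side in two ways. First, (8) and $c\le\frac12$ give $\nu_k\le4(\bar b_k+\delta_k)$. Second, for $k>N$, the last inequality in (13) at index $k-1$ reads $\phi\bar b_k-b_k\le\phi\bar b_{k-1}-\bar b_k$, so
$$\nu_k\le\nu_{k-1}-c(\bar b_k+\delta_k).$$
Together these give $(1+c/4)\nu_k\le\nu_{k-1}$. Moreover,
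$$\nu_{k-1}\ge\mu_k\ge\tfrac{c\alpha}2\big(\|w_k-u\|^2+\|\bar w_k-u\|^2\big),$$
so both sequences converge R-linearly to $u$. Since $u\in S\cap\operatorname{dom}h$ was arbitrary, it is unique. ∎

## 4. A Boundary Example

We show that A.4 cannot be replaced by $S\cap\operatorname{dom}h\neq\emptyset$ in Theorem 3.3, even under the limit condition of Remark 1. On $\mathbb R^2$, take
$$g=0,\qquad A(x,y)=(y,-x),\qquad h(x,y)=\theta(x)+\theta(y).$$
Here $\theta(t)=t\log t+(1-t)\log(1-t)$ on $[0,1]$, with $0\log0=0$, and $\theta=+\infty$ elsewhere.

The function $h$ is Legendre, $4$-strongly convex and smooth on $D=(0,1)^2$. It satisfies the limit condition, because $B_\theta(0,t)=-\log(1-t)$ and $B_\theta(1,t)=-\log t$. The operator $A$ is monotone and $1$-Lipschitz on $\mathbb R^2$, and $S=\{(0,0)\}\subset\operatorname{dom}h$.

Write $w_k=(x_k,y_k)$ and $\bar w_k=(\bar x_k,\bar y_k)$. By (4) and (6),
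$$\theta'(\bar y_{k+1})=\theta'(\bar y_k)+\phi^{-2}\lambda_kx_k>\theta'(\bar y_k)\qquad(k\ge1).$$
Thus $\bar y_k\ge\bar y_1>0$, and $(\bar w_k)$ does not converge to the only solution. This holds for all starting points and all positive step sizes, so it also applies to B-GRAAL with a fixed step.

The example does not rule out boundary results under further hypotheses. Theorem 3.4 is one such result. Orabona [8] discusses the boundary difficulty for optimistic mirror descent and resolves it for the entropy on a product of simplices.

## 5. Conclusion

Both the convergence of the modified B-GRAAL and its linear rate follow from Lemma 3.2. That lemma needs only inequality (11), evaluated at a solution and at the next iterate, and one application of Jensen's inequality.
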